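# One Linear Next-Token Predictor Learns a Turing Machine on Inputs of Every Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear next-token predictors trained on chain-of-thought (CoT) data can approximate any efficiently computable function. In the known constructions, the predictor is built for one input length, and both its size and its sample bound grow polynomially with the running time $T$. We remove these dependencies. For every Turing machine with $Q$ states, a single time-invariant linear predictor with $O(Q^2)$ parameters simulates the machine on inputs of all lengths. It uses $O(T\log T)$ tokens for $T\ge n\log\log n$, where the best previous bound for time-invariant linear predictors was $\tilde O(T^2)$. A projected gradient rule learns the predictor with $O(Q)$ mistakes in total, and some dataset of $O(Q)$ sequences makes it correct on every halting input. The simulation also works with one threshold neuron over binary tokens. Finally, we prove that our architecture requires superlinear length, and that it reads nearly the fewest distances possible for quasi-linear length.

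## 1 Introduction

A language model that writes out intermediate steps can solve problems far beyond the reach of one forward pass. Malach (2024) showed that this holds even for linear models: for each efficiently computable function, training a linear next-token predictor on suitable CoT data approximates that function.

His construction unrolls the computation into a circuit and learns a separate predictor for each gate. Magen, Joshi and Vardi (2026) showed that one weight vector can serve all steps, at a quadratic cost in dimension and length. In both results, what is learned is a circuit for one input length. Longer computations call for a larger model and a new dataset. We show that a linear predictor can learn the program itself.

**Theorem 1.1 (informal).** *For every Turing machine $M$ with $Q$ states, there is a dataset of $O(Q)$ sequences on which a time-invariant linear next-token predictor learns to compute $M$ exactly, on halting inputs of all lengths. If $M$ takes at most $T$ steps on an input of length $n$, and $T\ge n\log\log n$, the predictor answers within $O(T\log T)$ tokens.*

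The predictor sees the last token and the sum of the embeddings at distances $1,3,7,15,\dots$. It has no attention, hidden layer or positional encoding, and it is given no bound on time or space. The table compares the guarantees for linear predictors. Sample sizes are for constant error and confidence, and the first two rows suppress the dependence on $Q$.

| | Time-invariant | All input lengths | Parameters | Samples | CoT length |
|---|---|---|---|---|---|
| Malach (2024) | no | no | $\mathrm{poly}(T)$ | $\mathrm{poly}(T)$ | $\mathrm{poly}(T)$ |
| Magen et al. (2026) | yes | no | $\tilde O(T^2)$ | $\mathrm{poly}(T)$ | $\tilde O(T^2)$ |
| Corollary 3.5 | yes | yes | $O(Q^2)$ | $O(Q)$ | $O(T\log T)$ |
| Theorem 3.6 (binary tokens) | yes | yes | $O(Q^2)$ | $O(Q)$ | $O(Q^2T\log T)$ |

Using the circuits of Pippenger and Fischer (1979) reduces the length in the first row to $O(T\log T)$. Thus we match the best length known when every step has its own weights.

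**Remark 1.2.** As in those works, we choose the format of the CoT. Our sequences re-encode the run of $M$ and do not list its transition table. Our improvement concerns Turing machines. Both earlier papers also simulate general threshold circuits, and we do not improve those bounds.

## 2 Related Work

**Linear Auto-Regressive Models.** Joshi et al. (2025) formalized time-invariant CoT learning. They simulated threshold circuits by one linear threshold, at a cost exponential in the depth. For sample complexity governed by program size, they used a different, nonlinear class with an attention-like lookup, and obtained $O(Q\log Q)$ samples. The closest work to ours is Magen et al. (2026), who removed the dependence on depth using Sidon sets. Our reduction to binary tokens borrows that idea, together with blocks that begin with a fixed 1, as in Doron-Arad et al. (2026b).

**Sample Complexity of CoT Learning.** Hanneke et al. (2026) and Z. Li (2026) bound the sample complexity by the dimension of the base class, independently of the generation length. Doron-Arad et al. (2026a) give mistake bounds. For the earlier universal linear classes these bounds still grow with $T$, because the dimension does.

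**Efficient Simulations.** Transformers with CoT simulate Turing machines with constant overhead (Merrill and Sabharwal, 2024). Storing a tape in levels of geometrically growing size goes back to Hennie and Stearns (1966) and Pippenger and Fischer (1979). Hühne (1993) did this with queues. Q. Li and Wang (2025) implemented such queues in transformers with geometric attention offsets, with overhead $S^c$ for space $S$ and any $c>0$. They also proposed power-of-two offsets as an architecture. Their construction uses a separate head for each queue and offsets that depend on $S$. We use the same principle of geometric levels. The new difficulty is that all distances are added into one vector of fixed dimension, from which the predictor must recover both its data and its clocks.

## 3 Theory

Section 3.1 defines the class and analyzes its training. Section 3.2 shows that the class simulates Turing machines, which gives the main result. Section 3.3 gives lower bounds on the length. All proofs are in Appendix A, and logarithms are in base 2.

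### 3.1 Learnability Results

Let $\mathbb D=\{0,\dots,V-1\}$ be the dictionary, and let $\psi(a)\in\{0,1\}^d$ consist of the $d$ lowest bits of $a$.

**Definition 3.1.** For $W=(A,B)\in\mathbb R^{V\times V}\times\mathbb R^{V\times d}$, the score of token $a$ after $z_0,\dots,z_{t-1}$ is
$$
s_W(a\mid z_{<t})=A_{a,z_{t-1}}+\Big\langle B_a,\ \sum_{k\ge1:\ 2^k-1\le t}\psi\big(z_{t-(2^k-1)}\big)\Big\rangle .
$$
The *dyadic predictor* $h_W$ outputs the token of highest score, breaking ties toward the smallest token.

The score is linear in the one-hot encoding of the context, so this is a subclass of Malach's linear class. The weight on a position depends only on its distance from $t$, which we call its *lag*.

**Definition 3.2.** We call $W$ a *veto matrix* if all its entries are in $\{0,-1\}$. A *trace* of $W$ is a prompt followed by finitely many tokens, each of which is the smallest token of score $0$.

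A veto matrix gives no positive scores, so $h_W$ generates each trace of $W$ from its prompt.

**Training.** Initialize every entry to $-1$. For each training token $z_t$ after the prompt, take the projected gradient step
$$
W\leftarrow\min\{0,\ W+\nabla_W s_W(z_t\mid z_{<t})\},\tag{1}
$$
where the minimum is entrywise. We say that the learner *fits* a sequence if that sequence is a trace of its current $W$.

**Theorem 3.3.** *Let $W^\star$ be a veto matrix with $Z$ zero entries, and let $\mathcal T$ be any set of its traces. Rule (1) has the following properties.*

1. *In any stream from $\mathcal T$, at most $Z$ traces are not fitted on arrival.*
2. *After training on some set of at most $Z$ traces from $\mathcal T$, the learner fits all of $\mathcal T$.*
3. *For any distribution on $\mathcal T$, train on $m\ge (Z+\ln(1/\delta))/\epsilon$ independent traces. With probability at least $1-\delta$, the traces not fitted have probability at most $\epsilon$.*

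The proof identifies (1) with the elimination algorithm of Valiant (1984).

### 3.2 Approximation Results

We consider deterministic machines with binary inputs and a one-bit answer. The number of tapes and the tape alphabet are arbitrary but fixed, and hidden constants depend only on them. For an input $x$ of length $n$, put $\bar n=n+4$ and
$$
T(x)=\max\{\mathrm{time}_M(x),\ \bar n\log\log\bar n\}.
$$
The prompt is $\triangleright x_1\dots x_n\#$, written with four fixed tokens. Two coordinates of $\psi$ stand for the two answers. Generation stops at the first token in which one of them is set.

**Theorem 3.4.** *There is a constant $d$, and for each $Q$ a dictionary size $V=O(Q)$, with the following property. For every machine $M$ with at most $Q$ states, there is a veto matrix $W^\star$ with $O(Q)$ zeros such that, for every input $x$ on which $M$ halts, the prompt of $x$ extends to a trace $z_M(x)$ of $W^\star$ that has length $O(T(x)\log T(x))$ and answers $M(x)$.*

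The proof interleaves logarithmically many memory levels in the CoT, and colors their tokens so that each level can be recovered from the sum. The predictor generates these colors itself. It restarts with more levels when it runs out.

Combining Theorems 3.3 and 3.4 gives the main result.

**Corollary 3.5.** *Let $M$ have at most $Q$ states. Train a dyadic predictor by (1) on the sequences $z_M(x)$, which have length $O(T(x)\log T(x))$.*

1. *On any stream of halting inputs, it generates a wrong CoT or answer at most $O(Q)$ times.*
2. *Some dataset of $O(Q)$ sequences yields a predictor that computes $M$ on every halting input.*
3. *For any distribution on halting inputs, even of unbounded length, $O((Q+\log(1/\delta))/\epsilon)$ random sequences give error at most $\epsilon$ with probability at least $1-\delta$.*

Other training rules also work. We show that the same sequences are realized with margin 1, and hence without ties, by weights of squared norm $O(Q)$. The ordinary multiclass Perceptron therefore makes $O(Q\log^2T)$ token mistakes on inputs with $T(x)\le T$.

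**A Single Neuron.** The dictionary can be reduced to two tokens.

**Theorem 3.6.** *For each $V$, there is an encoding of token sequences by a fixed prefix followed by one block of $O(V^2)$ bits per token, with the following property. For every veto matrix $W$, there are integers $w_1,w_2,\dots\in[-2,2]$, specified by $O(V^2)$ parameters, such that*
$$
y_t=\mathbf 1\Big[\sum_{i\ge1}w_iy_{t-i}\ge4\Big]
$$
*generates the encoding of every trace of $W$ from the encoding of its prompt.*

Bits before the start of the sequence are zero. Each block depends only on its token and its position modulo 4, and the weights are read off from $W$. Applying this conversion to the learned matrix gives all three guarantees of Corollary 3.5 for a single neuron, with CoT length $O(Q^2T\log T)$.

### 3.3 Length Complexity

We next ask whether fewer lags, or linear length, could suffice. A predictor has *lag set* $\Lambda$ if $z_t$ is a function of $t$ and $(z_{t-\lambda})_{\lambda\in\Lambda}$. This function may be nonlinear and may depend on $n$.

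Let $m$ be a power of two. For $x,y\in\{0,1\}^m$ and $s\in\mathbb Z_m$ written in binary, let $\mathrm{SHIFT}(x,y,s)=1$ if and only if $y_{i+s}=x_i$ for all $i\in\mathbb Z_m$. A multitape machine computes this function in time linear in $n=2m+\log m$.

**Theorem 3.7.** *Suppose that a predictor with lag set $\Lambda$ and $V$ tokens computes $\mathrm{SHIFT}$ using sequences of total length at most $L$.*

1. *If $|\Lambda|\le\kappa$, then $L\log V=\Omega(n^{1+1/\kappa})$.*
2. *If $\Lambda\subseteq\{2^k-1:k\ge1\}$, then $L\log V=\Omega(n\sqrt{\log n})$.*

With a fixed dictionary, quasi-linear length therefore requires $\Omega(\log n/\log\log n)$ lags. Our predictor uses $O(\log n)$ lags on this problem. By part 2, the length in Theorem 3.4 cannot be reduced to $O(T(x))$.

## 4 Discussion

Given suitable CoT data, a linear predictor can learn a program from a number of examples bounded by its number of states, and then run it on inputs of every length. The constants in our construction are large, and we make no claim about natural training data.

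Two quantitative questions remain. The optimal overhead of dyadic predictors lies between $\sqrt{\log T}$ and $\log T$. We also do not know whether the term $n\log\log n$, which comes from reading the prompt, can be removed.

## A Proofs

### A.1 Proof of Theorem 3.3

The gradient in (1) has nonnegative integer entries and does not depend on $W$. Say that a trace *touches* an entry if the gradient at one of its tokens is positive there. After training, touched entries equal $0$ and all others equal $-1$. Every training token has score $0$ under $W^\star$, so only zeros of $W^\star$ are touched. Hence $W\le W^\star$ entrywise.

Suppose a trace in $\mathcal T$ touches only zeros of $W$. Each of its generated tokens then has score $0$ under $W$. Every smaller token has negative score under $W^\star$, and hence under $W$. So this trace is fitted.

It follows that training on an unfitted trace creates a new zero, which proves part 1. For part 2, choose one witnessing trace for each entry touched by some member of $\mathcal T$.

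For part 3, the output is one of at most $2^Z$ matrices, and it fits the sample. The probability that one of these matrices has error above $\epsilon$ and fits the sample is at most $2^Ze^{-\epsilon m}\le\delta$. ∎

### A.2 Proof of Theorem 3.4

A *signal automaton* has a finite state set $S$ and a finite set $\Sigma$ of signals. Each state $q$ *emits* a set $\sigma(q)\subseteq\Sigma$. The states $q_0,\dots,q_{n+1}$ are the prompt symbols. Each of the four prompt symbols emits one signal, which no other state emits. The signals *heard at time $t$* are
$$
E_t=\bigcup_{k\ge1:\ 2^k\le t}\sigma(q_{t-2^k}).
$$
For $t\ge n+2$, the automaton moves by a rule $q_t=\Delta(q_{t-1},E_{t+1})$. This is well defined, since $E_{t+1}$ involves only states up to time $t-1$. By remembering the previous set, the automaton can use both $E_t$ and $E_{t+1}$ at every time $t\ge n+3$. We call its access to $E_{t+1}$ *lookahead*.

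**Lemma A.1.** *The runs of a signal automaton are realized as traces of a veto matrix with $d=|\Sigma|$, $V=4^d|S|$, and at most $(2^d+d)V$ zeros.*

*Proof.* Number the pairs $(H,q)\in2^\Sigma\times S$ from zero, in nondecreasing order of $|H|$. Represent pair number $i$ by the token $2^di+\sigma(q)$, reading $\sigma(q)$ as a $d$-bit integer. Other tokens are unused. A prompt symbol $q$ is represented by $(\emptyset,q)$, and these four pairs come first. With this representation, the sum in Definition 3.1 has support $E_{t+1}$.

For $a=(H,q')$ and $a'=(H',q)$, set $A^\star_{a,a'}=0$ if $q'=\Delta(q,H)$. Set $B^\star_{a,s}=0$ for $s\in H$. All remaining entries are $-1$.

The tokens of score $0$ at time $t$ are exactly the pairs $(H,\Delta(q_{t-1},H))$ with $H\supseteq E_{t+1}$. The smallest of them has $H=E_{t+1}$, as required. Each column of $A^\star$ has at most $2^d$ zeros, and $B^\star$ has $dV$ entries. ∎

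It remains to simulate $M$ by a signal automaton with $O(Q)$ states and $O(1)$ signals. Different tasks below use disjoint sets of signals.

**Step 1: epochs.** The prompt signal $\triangleright$ is heard exactly at times $2,4,8,\dots$. Let $k_0$ be least with $2^{k_0}\ge n+3$. For $k\ge k_0$, *epoch $k$* consists of the times $2^k+p$ with *offset* $0\le p<2^k$.

The automaton tags its signals, other than the answer, with the parity of $k-k_0$. A heard signal is *current* if it has the tag of the present epoch, and *old* if it has the other tag.

At offset $0$ of each epoch, the automaton emits $\alpha$. A *checkpoint* is a nonzero offset at which $\alpha$ is heard with either tag. Such a time is a sum of two distinct powers of two, each at least 2. Hence the checkpoints of epoch $k$ are exactly $2,4,\dots,2^{k-1}$. For $k>k_0$, we have the following fact.

> (∗) At checkpoint $2^i$ of epoch $k$, with $i\le k-2$, exactly one checkpoint of an earlier epoch is heard, namely checkpoint $2^i$ of epoch $k-1$. For $i=k-1$, none is heard.

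Indeed, the times before epoch $k$ that are heard are $2^k+2^i-2^l$ with $i<l\le k$. Such a time has $k-l+1$ ones in binary. A checkpoint time has two ones, which forces $l=k-1$.

The automaton emits $\beta$ at every checkpoint. By (∗), it recognizes the midpoint of the epoch as the checkpoint where no old $\beta$ is heard.

In each epoch $k\ge k_1:=k_0+3$, it also emits a *header* with three parts.

- At offsets $0,\dots,n+1$, it emits a copy of the prompt. This is possible because, in this epoch, the original prompt is heard only through lag $2^k$.
- At the first checkpoint after the copy of $\#$, it emits $\rho$. The offset $R$ of this checkpoint is the least power of two with $R\ge n+2$.
- At checkpoint $P_k$, it emits $\pi$. Here $P_{k_1}=4$. If epoch $k$ *overflows* (Step 4), then $P_{k+1}=2P_k$, and otherwise $P_{k+1}=P_k$.

The last rule needs only bounded memory. By (∗), the only checkpoint of epoch $k+1$ where an old $\pi$ is heard is $P_k$. The automaton emits $\pi$ there or at the next checkpoint. All header offsets are at most $2^{k-3}$.

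The second half of epoch $k\ge k_1$ is its *work phase*, with local time $u=p-2^{k-1}$. In this phase, lag $2^k$ reaches epoch $k-1$, and all smaller lags stay in epoch $k$. The automaton therefore discards all earlier epochs by ignoring old signals. The header is heard only through lag $2^{k-1}$.

Each work phase thus starts with an empty history of work signals. It receives the prompt at local times $0,\dots,n+1$, and markers at local times $R$ and $P=P_k$. It is cut off when the epoch ends. Steps 2–5 describe one work phase.

**Step 2: clocks and delays.** The automaton can recognize all multiples of $P$. It knows times $0$ and $P$, and at time $\nu P$ it emits a tick labeled $\nu\bmod2$.

For $\nu\ge1$, the next multiple is the first time after $\nu P$ at which a tick with the opposite label is heard. To see this, note that such a tick was emitted at a multiple of $P$ no later than $(\nu-1)P$. Its lag is a power of two exceeding $P$, so it is heard at a multiple of $P$. Tick $\nu-1$ is heard at time $(\nu+1)P$.

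The same method recognizes multiples of $R$. With lookahead, both kinds of multiples are known one step early.

To isolate one lag, we color the emissions.

**Lemma A.2.** *Let $D$ be a power of two, and let $c(\tau)=\lfloor2\tau/D\rfloor\bmod4$. Consider the nonnegative indices among $\tau-1,\tau-2,\tau-4,\dots$.*

1. *The only one with color $c(\tau)+2$ is $\tau-D$. If $\tau<D$, there is none.*
2. *If $D\ge2$, their set of colors and the parity of $c(\tau)$ determine $c(\tau)$.*

*Proof.* Modulo 4, subtracting a power of two $\lambda$ lowers the color by $0$ or $1$ if $\lambda<D$, by $2$ if $\lambda=D$, and by $0$ if $\lambda>D$. This proves part 1.

It also shows that the only color of opposite parity that can occur is $c(\tau)-1$. If $\tau\ge D/2$, this color occurs at $\lambda=D/2$. If $\tau<D/2$, it does not occur, and $c(\tau)=0$. ∎

**Step 3: frames.** Let $K=2P$. *Frame $\tau$* consists of the local times $K\tau,\dots,K\tau+K-1$. Its first $P$ times are its *slots* $0,\dots,P-1$. In slot $j$, the automaton emits one signal that encodes the triple
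$$
\big(j\bmod3,\ \ c_j(\tau),\ \ v_j(\tau)\big),\qquad c_j(\tau)=\lfloor2\tau/2^j\rfloor\bmod4 .
$$
The *record* $v_j(\tau)$ belongs to a fixed finite set and is specified in Step 4. No triples are emitted in the second half of a frame.

Consider what is heard in slot $j$. A lag $2^l<K$ reaches either slot $j-2^l$ of the same frame or a time at which no triple was emitted. In the first case the label modulo 3 differs from that of $j$, since $3\nmid2^l$. Lags $2^l\ge K$ reach slot $j$ of earlier frames. So the triples heard with label $j\bmod3$ are exactly those of slot $j$ in frames $\tau-1,\tau-2,\tau-4,\dots$.

The automaton knows $c_0(\tau)$ by keeping $\tau\bmod2$. The parity of $c_{j+1}(\tau)$ is $\lfloor c_j(\tau)/2\rfloor$, which is bit $j$ of $\tau$. It can therefore apply Lemma A.2 to each slot in turn. Using lookahead, in slot $j$ it knows
$$
c_j(\tau),\qquad v_j(\tau-2^j),\qquad\text{and, if }j<P-1,\quad v_{j+1}(\tau-2^{j+1}).\tag{2}
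$$
It also knows when one of these indices is negative.

**Step 4: stacks.** A *stack machine* has a finite control and a fixed number of stacks, initially filled with blanks. In one step it reads an external symbol and the top of each stack. It then pushes, pops or does nothing on each stack. We simulate one step per frame. We describe one stack, since the others use separate fields of the same records.

First consider infinitely many levels. Level $j$ holds a list of blocks, each of $2^j$ symbols, and starts with four blank blocks. The concatenation of levels $0,1,2,\dots$ is the stack, read from the top. Divide the frames into consecutive *$j$-rounds* of length $2^j$.

In each $j$-round, level $j$ serves one request at the front of its list: push a block, pop a block, or do nothing. Requests to level 0 come from the stack machine. At the start of each $(j+1)$-round, level $j$ chooses its request to level $j+1$ according to its number $\ell$ of blocks.

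- If $\ell\ge6$, its last two blocks are to be joined and moved to the front of level $j+1$.
- If $\ell\le3$, the first block of level $j+1$ is to be split in two and moved to the back of level $j$.
- If $\ell\in\{4,5\}$, nothing is to be moved.

Requests take effect at the end of their rounds, lower levels first. Transfers between levels preserve the concatenation.

We claim that $2\le\ell\le7$ at the start of every $(j+1)$-round. Level $j$ serves two requests in that round, so every pop finds a block, and these requests change $\ell$ by at most 2. Including the final transfer, each of the cases $\ell\in\{2,3\}$, $\{4,5\}$ and $\{6,7\}$ leads back to $[2,7]$. The claim follows by induction on time.

In particular, every level holds between 1 and 8 blocks during each frame. The symbols being transferred also stay fixed throughout the round. If $\ell\ge6$, two pops cannot reach the last two blocks of level $j$, and level $j+1$ changes only at the ends of $(j+1)$-rounds.

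We now implement these operations one symbol position at a time. Let $C_j(\tau)$ list the symbol with index $\tau\bmod2^j$ from each block currently at level $j$. The record $v_j(\tau)$ has three fields:

- (a) the corresponding list for the blocks that level $j$ will hold after the current $j$-round;
- (b) the current request to level $j+1$;
- (c) the first entry of $C_{j+1}(\tau)$, if that request is a pop.

Then $C_j(\tau)$ is field (a) of $v_j(\tau-2^j)$, or four blanks if $\tau<2^j$. By (2), both $C_j(\tau)$ and $C_{j+1}(\tau)$ are available in slot $j$. Bit $j$ of $\tau$ tells which half of the $(j+1)$-round is in progress. The automaton proceeds as follows.

1. In the first half, it computes field (b) from the length of $C_j(\tau)$. In the second half, it copies field (b) from $v_j(\tau-2^j)$. It reads field (c) from $C_{j+1}(\tau)$.
2. It carries this request to slot $j+1$ in its state. For a push, it also carries the symbol with index $\tau\bmod2^{j+1}$ of the pushed block. This is the second-to-last entry of $C_j(\tau)$ in the first half, and the last entry in the second half.
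3. To compute field (a), it applies the request received by level $j$ to the front of $C_j(\tau)$. In the second half, it also applies the transfer with level $j+1$. For a push, it deletes the last two entries. For a pop, it appends field (c) of $v_j(\tau-2^j)$ and then field (c) of $v_j(\tau)$.

In slot 0, the first entry of $C_0(\tau)$ is the top of the stack, so the stack machine takes its step there. By induction over frames and slots, all records are correct.

Only $P$ slots are available. The automaton declares an *overflow*, and idles until the epoch ends, when it first finds $c_{P-1}(\tau)\ne0$. This happens in frame $\tau=2^{P-2}$. Up to that frame, level $P-1$ is in its first $P$-round, which it began with four blocks, so it requests nothing. The missing levels are therefore never needed.

**Step 5: reading the input.** Let $N=2R-1$. Let $e_0\dots e_{N-1}$ be the prompt padded with blanks, with a mark added to $e_1$.

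At each local time $u$, the automaton emits $e_{u\bmod N}$ with color $\lfloor u/R\rfloor\bmod4$. For $u<N$, the symbol comes from the header or is blank. For $u\ge N$, it was emitted at time $u-N=(u+1)-2R$. It is then recovered from $E_{u+1}$ by part 1 of Lemma A.2 with $D=2R$, which also distinguishes the two cases.

In frame $\tau$, the stack machine receives $e_{K\tau\bmod N}$ as its external symbol. Since $N$ is odd, $\triangleright$ arrives at $\tau=0$ and next at $\tau=N$. The machine stores the string $y_i=e_{Ki\bmod N}$ for $0\le i<N$.

It restores the order by perfect shuffles (Stone, 1971). One shuffle sets $y'_{2i\bmod N}=y_i$. It interleaves the first $(N+1)/2$ symbols with the rest, which takes $O(N)$ steps on a fixed number of stacks.

A shuffle turns the string $(e_{2^ai\bmod N})_i$ into $(e_{2^{a-1}i\bmod N})_i$. The machine shuffles until position 1 holds the mark. At that point the multiplier is $1$ modulo $N$, so the string equals $e$. At most $\log K$ shuffles are needed.

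The machine then runs $M$ on $x$, using two stacks per tape. It has $O(Q)$ states and halts within
$$
O\big(\mathrm{time}_M(x)+\bar n\log K\big)\tag{3}
$$
steps. When it halts, the automaton emits the answer signal.

Apart from the control of the stack machine, Steps 1–5 use bounded memory. They also use a bounded set of signals. Hence $|S|=O(Q)$ and $d=O(1)$, and any answer emitted is correct.

**Step 6: the length.** Work phase $k$ has $2^{k-2}/P_k$ frames. If no answer is given in it, it overflows exactly when
$$
P_k2^{P_k}<2^k.\tag{4}
$$
So $P_k$ doubles whenever $P_k\le k/2$, and does not double when $P_k\ge k$. By induction, until an answer is given,
$$
\min\{2^{k-k_1},\,k/2\}\le P_k\le2k .
$$

Write $T=T(x)$. Fix a large constant $C\ge16$, and let $k$ be the least positive integer with $2^k\ge C(k+1)T$. Suppose that no answer is given by the end of epoch $k+1$.

Since $2^{k_1}\le16T$, we have $2^{k-k_1}\ge k+1$. Hence $k>k_1$ and $P_k\ge k/2$. If epoch $k$ overflows, then $P_{k+1}\ge k$, and by (4) epoch $k+1$ does not overflow. So one of these two epochs runs the stack machine in all its frames, for at least
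$$
\frac{2^{k-2}}{2k+2}\ge\frac{CT}{8}
$$
steps.

In that epoch, $K\le4k+4=O(\log(CT))$. Also $\bar n\log\log T=O(T)$: this follows from the definition of $T$ if $T\le\bar n^2$, and from $\bar n<\sqrt T$ otherwise. The bound (3) is therefore $O(T\log\log C)$, with a hidden constant independent of $C$. For large $C$ it is below $CT/8$, a contradiction.

The answer thus appears before time $2^{k+2}=O(T\log T)$. Lemma A.1 completes the proof. ∎

**The Perceptron bound.** In Lemma A.1, set $A'_{a,a'}=d+1-|H|$ when $a=(H,q')$ and $A^\star_{a,a'}=0$, and set $A'_{a,a'}=0$ otherwise. Let $B'=(d+1)B^\star$.

The correct token scores $d+1-|E_{t+1}|\ge1$. Every other token of $W^\star$-score zero has a larger set $H$, so it scores at least 1 less. All remaining tokens score at most 0. Thus $W'$ has margin 1, and $\|W'\|^2=O(Q)$.

If weights $W'$ achieve margin 1 and all feature differences have norm at most $r$, the multiclass Perceptron makes at most $r^2\|W'\|^2$ mistakes (Collins, 2002). Here $r=O(\log T)$, which gives $O(Q\log^2T)$.

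### A.3 Proof of Theorem 3.6

Tag each token with its position modulo 4, writing $a_\nu=4z_\nu+(\nu\bmod4)$. For tagged symbols $a\ne a'$, define two relations, where $A$, $B$ and $\psi$ act on the underlying tokens.

- $a$ *follows* $a'$ if its tag is the next one modulo 4 and $A_{a,a'}=0$.
- $a'$ *vetoes* $a$ if $\langle B_a,\psi(a')\rangle<0$.

The lags $2^k-1$ are odd, so symbols at these distances have different tags. Hence, in a trace, each generated $a_\nu$ is the least symbol that follows $a_{\nu-1}$ and is vetoed by no $a_{\nu-(2^k-1)}$.

Erdős and Turán (1941) construct, for every $r$, a set of $r$ integers in $[0,O(r^2)]$ whose pairwise sums, with repetition allowed, are distinct. By translating such a set, we obtain $G=O(V^2)$ and an increasing map $g$ from tagged symbols to integers in $[G,1.1G]$ with the same property. The differences $g(a)-g(a')$ for $a\ne a'$ are then distinct, nonzero, and at most $G/10$ in absolute value.

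Let $b=5G$. Encode $a_\nu$ by a block of $b$ bits with two ones: a *clock bit* at offset 0 and a *data bit* at offset $g(a_\nu)$. The fixed prefix consists of two blocks with clock bits only, so every encoded prompt has at least four blocks.

Define $w$ as the sum of the following contributions.

| Type | Weight | Lag | Condition |
|---|---|---|---|
| (i) | $+1$ | $b,\ 2b,\ 3b,\ 4b$ | |
| (ii) | $+2$ | $g(a)$ | every $a$ |
| (iii) | $+2$ | $b+g(a)-g(a')$ | $a$ follows $a'$ |
| (iv) | $-2$ | $(2^k-1)b+g(a)-g(a')$ | $a'$ vetoes $a$, and $k\ge1$ |
| (v) | $-2$ | $g(a)-g(a')$ | $a>a'$ |

Only types (iii) and (iv) can share a lag, so $|w_i|\le2$. The two relations specify all the weights.

Consider a generated position $\nu b+o$ with $-G\le o<4G$, and assume that all earlier bits are correct. Type (i) contributes 4 at $o=0$. Elsewhere it contributes at most 1, since the symbols in the four preceding blocks are distinct. The other types reach only the following offsets.

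- Type (ii) reaches an offset $g(a)$ from a clock bit, or an offset in $[2G,2.2G]$ from a data bit.
- Types (iii)–(v) reach an offset with $0<|o|\le G/10$ from a clock bit, or an offset in $[0.9G,1.2G]$ from a data bit.

So the total at $o=0$ is 4, and the clock bit is generated.

Types (ii) and (iii) each contribute at most 2. For $o\ne0$, the total therefore reaches 4 exactly when both contribute and no negative term does. In particular, this requires $o=g(c)$ for some symbol $c$.

A data bit encoding $a_\mu$ reaches offset $g(c)$ through a difference $g(a)-g(a')$ exactly when
$$
g(c)+g(a')=g(a_\mu)+g(a).
$$
Since $a\ne a'$ and pairwise sums are distinct, this means $a=c$ and $a'=a_\mu$.

The neuron thus fires at offset $g(c)$ exactly when $c$ follows $a_{\nu-1}$, no $a_{\nu-(2^k-1)}$ vetoes $c$, and the current block has no data bit yet. Since $g$ is increasing, this happens exactly for $c=a_\nu$. ∎

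### A.4 Proof of Theorem 3.7

We use a cut-and-paste argument in the style of Hennie (1965). Let $X\subseteq\mathbb Z_m$ have density in $[1/4,3/4]$. Call $u\in\mathbb Z_m$ a *boundary* point if, for some $\lambda\in\Lambda$, exactly one of $u$ and $u+\lambda$ is in $X$. Suppose there are at most $\eta m$ boundary points, where $\eta\ge1/m$. We first show that
$$
L\log V=\Omega(m/\eta).\tag{5}
$$

Split the sequence positions into two sides, according to whether their residue modulo $m$ is in $X$. Since $L\ge m$, at most $2\eta L$ positions have a boundary residue.

For uniform $i$ and $s$, the positions of $x_i$ and $y_{i+s}$ lie on opposite sides with probability at least $3/8$. Fix $s$ for which at least $3m/8$ such pairs are split. Give each split pair an arbitrary common bit, and set all other bits of $x$ and $y$ to zero. This gives at least $2^{3m/8}$ yes-instances.

Suppose two of these instances have the same answer position and the same tokens at all boundary positions. Form a hybrid input that agrees with the first on one side and with the second on the other. It is a no-instance.

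Every token is computed from positions on its own side and from boundary positions. By induction, the hybrid run agrees on each side with the corresponding original run. It therefore answers 1, a contradiction.

Hence $L\,V^{2\eta L}\ge2^{3m/8}$. Either $2\eta L\log V\ge3m/16$, or $L\ge2^{3m/16}=\Omega(m^2)$. Both cases imply (5).

*Part 1.* Let $q=\lceil m^{1/\kappa}\rceil-1$, so that $q^\kappa<m$ and $q\ge m^{1/\kappa}/2$. Apply the pigeonhole principle to the $m$ points $(j\lambda/m\bmod1)_{\lambda\in\Lambda}$, using boxes of side $1/q$. Taking a difference gives $j\not\equiv0\pmod m$ such that every $j\lambda/m$ is within $1/q$ of an integer.

Let $X=\{u:\ (ju/m\bmod1)<1/2\}$. For uniform $u$, the value $ju/m\bmod1$ is uniform on the multiples of $1/m'$, for some power of two $m'\ge2$. So $X$ has density $1/2$.

If $m'<q$, every $j\lambda/m$ is an integer, and the boundary is empty. Otherwise, boundary points have values within $1/q$ of $0$ or $1/2$ on the circle, so their density is at most $4/q+2/m'\le6/q$. In both cases, apply (5) with $\eta=6/q$.

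*Part 2.* Let $r=\log m$, and let $\chi(u)$ count the adjacent pairs of unequal bits in the $r$-bit expansion of $u$. For uniform $u$, this count has distribution $\mathrm{Bin}(r-1,1/2)$, whose atoms have probability $O(1/\sqrt r)$.

Adding or subtracting a power of two modulo $m$ flips one interval of bits, so it changes $\chi$ by at most 2. Adding $2^k-1$ therefore changes $\chi$ by at most 4. The set $X=\{u:\chi(u)<r/2\}$ has density $1/2+O(1/\sqrt r)$ and boundary density $O(1/\sqrt r)$. Applying (5) completes the proof. ∎
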